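\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\wn}[1]{\lVert #1\rVert_w}

\begin{document}

\title[Correlation Clustering and Metric Nearness]{A Short Proof of the
Equivalence Between the Correlation Clustering LP and Metric Nearness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Veldt, Gleich, Wirth, and Saunderson
that the linear programming relaxation of correlation clustering is a weighted
$\ell_1$ metric nearness problem. The original argument modifies the weights,
passes through two intermediate programs, and ends with a lemma requiring 27
cases. Ours consists of one chain of inequalities and one identity, with no
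case analysis. It applies to all nonnegative weights, including pairs whose
similarity and dissimilarity weights are equal. For such pairs the original
statement needs a small correction, which the identity supplies.
\end{abstract}

\maketitle

\section{Introduction}

Many approximation algorithms for correlation clustering~\cite{BBC} begin by
solving a linear program whose variables obey triangle
inequalities~\cite{CGW,CMSY}. The same constraints appear in metric
nearness~\cite{BDST}, the problem of finding a metric close to a given table of
dissimilarities. Veldt, Gleich, Wirth, and
Saunderson~\cite[Theorem~1]{VGWS} showed that the first problem is a special
case of the second, and built a solver for large instances on this connection.
The difficulty in the proof is that the clustering LP confines its variables to
$[0,1]$, while metric nearness does not.

In this note we keep their idea of clipping each variable to $[0,1]$ and
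simplify the argument around it in two ways. First, we write the triangle
inequalities as $|x_{ik}-x_{jk}|\le x_{ij}$. In this form, one line shows that
clipping preserves them, whatever the signs and sizes of the entries. Second, we
show that the metric nearness objective equals, up to a constant, the clustering
cost of the clipped matrix plus the weighted amount clipped off. Both directions
of the equivalence can be read from this identity. The proof uses no outside
results.

\section{Background and Related Work}

Two lines of earlier work bear on our proof.

\subsection{The Equivalence and Its Uses}
The proof in~\cite{VGWS} first changes the weights so that each pair has at most
one positive weight. It then introduces an unsigned graph and rewrites the LP
twice. Finally, a lemma in its Appendix~A shows by contradiction that the bounds
on the variables can be dropped. That lemma checks feasibility of the clipped
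matrix in 27 cases, of which the eight with nonnegative entries are listed. The
theorem also appears in the journal version~\cite{VGWSj}. We have not been able
to consult the proof there, and our comparisons refer to~\cite{VGWS}.

Ruggles et al.~\cite{RVG}, Sonthalia and Gilbert~\cite{SG}, and Tang et
al.~\cite{TJW} cite the equivalence in developing further solvers. Earlier,
Jalali and Srebro~\cite[Section~2]{JS} noted that for binary affinities the
linear and absolute-error clustering objectives agree on matrices with entries
in $[0,1]$. The weighted form of this observation is used both in~\cite{VGWS}
and here.

\subsection{Truncated Metrics}
It is a textbook fact that $\min\{1,\rho\}$ is a metric whenever $\rho$
is~\cite[Theorem~20.1]{Mun}; see Corazza~\cite{Cor} for metric-preserving
functions in general. This already suggests a way to shorten the appendix
of~\cite{VGWS}: add two triangle inequalities to rule out negative entries, and
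then give the usual two-case proof of the textbook fact. Our
inequality~\eqref{eq:feasible} does the work of both steps at once, and we claim
no novelty for the fact that it expresses. The textbook shortcut would still
leave the change of weights, the intermediate programs, and the argument by
contradiction. Identity~\eqref{eq:identity} replaces all three.

\section{Metric Nearness and the Correlation Clustering LP}

All matrices below are real, symmetric, and $n\times n$, with zero diagonal. We
call $\mX=(x_{ij})$ \emph{metric} if $x_{ij}\le x_{ik}+x_{jk}$ for all $i,j,k$.
Pairing the constraints that have $x_{ik}$ and $x_{jk}$ on the left gives the
equivalent condition
\begin{equation}\label{eq:reverse}
|x_{ik}-x_{jk}|\le x_{ij}\qquad\text{for all } i,j,k.
\end{equation}
Nothing below depends on whether $i,j,k$ are required to be distinct.

\subsection{Metric Nearness}
For a target matrix $\mD=(d_{ij})$ and weights $w_{ij}\ge0$, the $\ell_1$ metric
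nearness LP has variables $\mX$ and $\mM=(m_{ij})$:
\begin{equation}\label{eq:mn}
\begin{array}{lll}
\text{minimize} & \sum_{i<j} w_{ij}m_{ij} & \\
\text{subject to} & x_{ij}\le x_{ik}+x_{jk} & \text{for all } i,j,k\\
& -m_{ij}\le x_{ij}-d_{ij}\le m_{ij} & \text{for all } i,j.
\end{array}
\end{equation}
Write $\wn{\mX}=\sum_{i<j}w_{ij}|x_{ij}|$. The least feasible value of $m_{ij}$
is $|x_{ij}-d_{ij}|$. With this choice of $\mM$, the pair $(\mX,\mM)$ is
therefore optimal exactly when $\mX$ minimizes $\wn{\mX-\mD}$ among metric
matrices.

\subsection{Correlation Clustering}
An instance of correlation clustering assigns to each pair of nodes a cost
$w^+_{ij}\ge0$ for separating them and a cost $w^-_{ij}\ge0$ for placing them
together. With $c_{ij}(t)=w^+_{ij}t+w^-_{ij}(1-t)$, its LP relaxation is
\begin{equation}\label{eq:cc}
\begin{array}{lll}
\text{minimize} & C(\mX)=\sum_{i<j} c_{ij}(x_{ij}) & \\
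\text{subject to} & x_{ij}\le x_{ik}+x_{jk} & \text{for all } i,j,k\\
& 0\le x_{ij}\le 1 & \text{for all } i,j.
\end{array}
\end{equation}
The feasible set is compact and nonempty, so the optimal value $C^*$ is
attained. We call a pair \emph{tied} if $w^+_{ij}=w^-_{ij}$.

\subsection{The Equivalence}
The following is Theorem~1 of~\cite{VGWS}, with a condition added for tied
pairs. Section~\ref{sec:ties} shows that the statement is false without it.

\begin{theorem}\label{thm:main}
Given any instance of correlation clustering, put
$w_{ij}=|w^+_{ij}-w^-_{ij}|$, and let $d_{ij}$ be $1$ when $w^-_{ij}>w^+_{ij}$
and $0$ otherwise. For any $\mX$, with $\mM=(|x_{ij}-d_{ij}|)$, the following
are equivalent:
\begin{itemize}
\item[(a)] $\mX$ is optimal for~\eqref{eq:cc};
\item[(b)] $(\mX,\mM)$ is optimal for~\eqref{eq:mn}, and $x_{ij}\in[0,1]$ for
every tied pair.
\end{itemize}
In particular, when no pair is tied, $\mX$ is optimal for~\eqref{eq:cc} if and
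only if $(\mX,\mM)$ is optimal for~\eqref{eq:mn}.
\end{theorem}

\begin{proof}
Both conditions require $\mX$ to be metric, so consider any metric $\mX$. Let
$z_{ij}=\max\{0,\min\{1,x_{ij}\}\}$ be the point of $[0,1]$ nearest to $x_{ij}$.
This clipping takes values in $[0,1]$ and never moves two numbers farther apart.
Hence, by~\eqref{eq:reverse},
\begin{equation}\label{eq:feasible}
|z_{ik}-z_{jk}|\le\min\{1,|x_{ik}-x_{jk}|\}\le\min\{1,x_{ij}\}\le z_{ij},
\end{equation}
so $\mZ=(z_{ij})$ is feasible for~\eqref{eq:cc}.

The affine function $c_{ij}$ has slope $\pm w_{ij}$ and is minimized on $[0,1]$
at $d_{ij}$, so $w_{ij}|z_{ij}-d_{ij}|=c_{ij}(z_{ij})-c_{ij}(d_{ij})$. Also,
$z_{ij}$ lies between $x_{ij}$ and $d_{ij}$, because $d_{ij}\in[0,1]$. Summing
over pairs,
\begin{equation}\label{eq:identity}
\wn{\mX-\mD}=\wn{\mX-\mZ}+\wn{\mZ-\mD}=\wn{\mX-\mZ}+C(\mZ)-C(\mD).
\end{equation}
On the right, $C(\mD)$ is a constant, $\wn{\mX-\mZ}\ge0$, and $C(\mZ)\ge C^*$.
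These two bounds can be attained together, by taking for $\mX$ any optimal
solution of~\eqref{eq:cc}. Therefore
\begin{equation}\label{eq:optimal}
(\mX,\mM)\text{ is optimal for~\eqref{eq:mn}}
\iff
\mZ\text{ is optimal for~\eqref{eq:cc} and }\wn{\mX-\mZ}=0.
\end{equation}
The last equation says that $x_{ij}=z_{ij}$ on untied pairs, and the extra
condition in (b) says the same on tied pairs. So (b) holds exactly when $\mZ$ is
optimal for~\eqref{eq:cc} and $\mX=\mZ$, which is (a).
\end{proof}

\subsection{Tied Pairs}\label{sec:ties}
The statement in~\cite{VGWS} does not exclude ties and places no condition on
them. Its proof treats clipping as a strict improvement, which requires a
positive weight on some clipped entry. With ties, one direction of that
statement can fail. Take $n=3$ and $w^-_{12}=w^-_{13}=1$, with all other weights
zero. Then
\[
x_{12}=x_{13}=1,\qquad x_{23}=2
\]
defines a metric matrix with $\wn{\mX-\mD}=0$. It gives an optimal solution
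of~\eqref{eq:mn}, yet it is infeasible for~\eqref{eq:cc}.

Theorem~\ref{thm:main} retains everything in the original statement that is
true. The added condition only excludes matrices that are infeasible
for~\eqref{eq:cc}, and every optimal solution of~\eqref{eq:cc} gives one
of~\eqref{eq:mn} whether or not there are ties. The correction does not affect
the correlation clustering guarantee or the experiments in~\cite{VGWS}, where
all $w_{ij}$ are positive.

\section{Discussion}

The proof gives slightly more than the equivalence. By~\eqref{eq:optimal},
clipping any optimal solution of~\eqref{eq:mn} solves~\eqref{eq:cc}, so a metric
nearness solver can be used even when there are ties.
Identity~\eqref{eq:identity} also covers inexact solutions. The optimal value
of~\eqref{eq:mn} is $C^*-C(\mD)$. If a metric matrix $\mX$ comes within a factor
$\alpha\ge1$ of this value, then, since $C(\mD)\ge0$,
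\[
C(\mZ)\le C(\mD)+\alpha\bigl(C^*-C(\mD)\bigr)\le\alpha C^*.
\]
Thus clipping turns $\mX$ into a feasible solution of the clustering LP with the
same approximation factor, measured in the original weights.

\end{document}
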